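# The Approximation Ratio of Rotational Workload Partitions in Non-convex Planar Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rotational coverage control, every point of the environment has a phase on a circle, and agents on a ring balance their workloads by sliding bars along that circle. This paper determines how close such a scheme can come to the best of all equal-workload deployments. One phase function, designed in advance from the map and the density, must serve every team size up to $n$. The environment is a planar region with piecewise smooth boundary, finitely many holes and any positive density. The cost is the largest geodesic distance from an agent to a point that it serves. If the subregions must be connected for every position of the bars, the worst-case ratio of the best phase function is $\exp(\Theta(\sqrt{\log n}))$. Without that requirement it is $\Theta(\log^* n)$. The upper bounds have absolute constants and hold for every equitable position of the bars. The lower bounds hold in simple polygons with uniform density, even if the best rotation is chosen for each team size.

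**Keywords:** coverage control, equitable partition, non-convex environment, space-filling curve, approximation ratio

## 1 Introduction

A team of mobile agents that answers requests in a region should share the work evenly and keep each agent near the places it serves. Coverage control [1] treats the second goal as a location problem, and generalized Voronoi diagrams [2, 3] incorporate the first.

For annular regions, Zhai and Fan [4] proposed a much simpler mechanism. Radial bars cut the region into sectors, each bar moves according to the two adjacent workloads, and a circular search selects the best rotation. Agents need only a ring of neighbors, and the same law works when the team size changes. Later work treats surfaces with several holes by conformal mapping [5], lets the bars slide along the inner boundary [6], or balances load over a generalized Voronoi graph [7]. Nevertheless, the optimality guarantee of [4] refers only to sector partitions. In worst-case service distance, $N$ sectors of a round annulus lose a factor of order $\sqrt N$ against the best equitable deployment.

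The bar law does not depend on the geometry of the polar angle. It works for any map from the region to a circle. This raises the question of how good the mechanism becomes when that map is chosen well.

On a square with uniform density, classical space-filling curves give a constant ratio for all team sizes [8, 9]. For general spaces, there are sufficient conditions for parametrizations with a prescribed modulus of continuity [10, 11], but these do not prescribe the workload. Partitions with prescribed measures and diameters of optimal order are known for classes of Ahlfors regular spaces [12, 13]. They are constructed one at a time, with constants that depend on the space. To our knowledge, no bound for a single ordering was known that is uniform over planar environments and densities.

The contributions of this paper are the following. They concern the worst-case geodesic service distance in planar regions, for all team sizes up to a given $n$.

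1. Virtual walls turn every such region into an annular corridor in which rotational partitions are connected and within a factor $\exp(O(\sqrt{\log n}))$ of the global optimum. This is the best possible worst-case bound, up to the constant in the exponent (Theorems 3.1 and 4.1).
2. If subregions may be disconnected, the factor drops to $O(\log^* n)$. This order is also optimal, so no absolute constant suffices (Theorems 3.2 and 4.2).
3. The distributed bar law of [4] reaches these guarantees, with an additional factor $O(\beta^2)$ when the density is known only within a factor $\beta$ (Corollary 3.1).

The phase function is designed centrally, and only the balancing is distributed. The constants are large and have not been optimized.

Section 2 defines the two ratios. Section 3 proves the upper bounds, Section 4 constructs environments that match them, and Section 5 lists open questions.

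## 2 Problem Formulation

Let $\Omega\subset\mathbb R^2$ be a compact connected region bounded by finitely many disjoint, piecewise smooth, simple closed curves. Let $d$ be the shortest-path distance in $\Omega$ and $B(x,r)$ the closed ball. The workload is a probability measure $\mu$ whose density is positive almost everywhere. The pair $(\Omega,\mu)$ is an *environment*. Subregions are considered up to null sets.

The service radius of a subregion $E$ and the optimal radius for $N$ agents are
$$
\operatorname{rad}E=\inf_{p\in\Omega}\operatorname*{ess\,sup}_{q\in E}d(p,q),
\qquad
R_N^*=\inf\max_{1\le i\le N}\operatorname{rad}E_i .
$$
The second infimum is over all measurable partitions with $\mu(E_i)=1/N$.

**Definition 2.1.** A *phase function* is a measurable map $\Phi:\Omega\to\mathbb R/\mathbb Z$ such that $\mu(\Phi^{-1}(I))=|I|$ for every arc $I$. It is *connected* if each $\Phi^{-1}(I)$ agrees with a connected open set up to a null set.

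The polar angle of [4], reparametrized by workload, is a connected phase function. Bars $\varphi_1,\dots,\varphi_N$ in cyclic order define subregions $E_i=\Phi^{-1}([\varphi_i,\varphi_{i+1}))$ with workloads $m_i$. The bar law of [4] is
$$
\dot\varphi_i=\kappa(m_i-m_{i-1}),\qquad \kappa>0. \tag{1}
$$

Let $R_N(\Phi)$ be the infimum of $\max_i\operatorname{rad}E_i$ over all equitable positions of $N$ bars. This is the best value that a circular search could find. The quantity to be determined is
$$
\Pi(n)=\sup_{(\Omega,\mu)}\ \inf_{\Phi}\ \max_{N\le n}\frac{R_N(\Phi)}{R_N^*}.
$$
Let $\Pi_c(n)$ be the same quantity with $\Phi$ restricted to connected phase functions. Both are at least $1$ and nondecreasing in $n$. Throughout, $n\ge2$, and $\log^*n$ is the number of applications of $\log_2$ needed to reduce $n$ to at most $1$.

## 3 Main Results

Two lemmas first relate $R_N^*$ to the workload of balls and replace the environment by a tree. The two phase functions are then constructed on that tree. For $0<t\le1$, put
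$$
r_\mu(t)=\min\{r:\ \mu(B(x,r))\ge t\ \text{ for all }x\in\Omega\}>0 .
$$

**Lemma 3.1.** One has $\frac12r_\mu(1/N)\le R_N^*\le6r_\mu(1/N)$. Moreover, $r_\mu(kt)\le3k\,r_\mu(t)$ for positive integers $k\le1/t$.

*Proof.* Every point lies in the closed support of some subregion. If that subregion has radius $R$, the ball of radius $2R$ about the point contains it. This gives the lower bound.

The upper bound uses the spanning-tree argument of [12]. Let $r=r_\mu(1/N)$, and take a maximal set of centers at mutual distances greater than $2r$. Each Voronoi cell has workload at least $1/N$ and lies within $2r$ of its center. Joining centers at distance at most $4r$ gives a connected graph. Work up a spanning tree from its leaves. Each center passes to its parent a piece of its own cell, of workload less than $1/N$, so that what it keeps is a multiple of $1/N$. Everything it keeps is within distance $6r$ and can be divided among agents placed there.

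Finally, let $r=r_\mu(t)$. The ball $B(x,3kr)$ either equals $\Omega$ or contains $k$ disjoint balls of radius $r$ centered along a geodesic from $x$. ∎

The next lemma uses a result of Jørgensen and Lang [14, Theorem 2 and Proposition 1]. There is an absolute constant $c$ such that, for every $s>0$, any geodesic space that injects continuously into the plane is covered by three families of sets of diameter at most $cs$, with distinct sets of the same family at distance at least $s$. Trees compatible with nested connected partitions also appear in [13, 15].

**Lemma 3.2.** There is an absolute constant $\Lambda\ge2$ with the following property. The region $\Omega$ has a curvilinear triangulation of mesh at most $r_\mu(1/n)$, a spanning tree of its dual graph, and partitions $\mathcal P(t)$ of this tree into subtrees, for $1/n\le t\le1$. These partitions become coarser as $t$ increases. Each part of $\mathcal P(t)$ has workload at least $t$ and diameter at most $\Lambda r_\mu(t)$ in $\Omega$.

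*Proof.* Put $\lambda=30c+28$ and $\varepsilon_k=\lambda^kr_\mu(1/n)$. Take a triangulation of mesh at most $\varepsilon_0$ with at least two triangles, and let $\mathcal P_0$ consist of the single triangles. Adjacency means sharing a side.

Suppose that $\mathcal P_k$ has connected parts of diameter at most $\varepsilon_k$. Choose a point $x_P$ in each part $P$, and let $P^+$ be the union of the parts meeting $B(x_P,\varepsilon_k)$. Since the ball is connected, $P^+$ is connected in the dual graph. Also $P\subset P^+\subset B(x_P,2\varepsilon_k)$. Choose a maximal family of sets $P^+$ with no part in common, and call them seeds. Assign to each seed its own parts. Every $P^+$ now contains an assigned part.

Take the three families above with $s=5\varepsilon_k$, and treat them in three rounds. For a set $U$ of the current family, let $U^+=\bigcup_{x_P\in U}P^+$. These sets are disjoint and have diameter at most $\delta=(5c+4)\varepsilon_k$. While some $U^+$ contains an unassigned part adjacent to an assigned part of $U^+$, assign the former to the seed of the latter. At the end of the round, all parts of each $U^+$ are assigned.

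A part assigned in a round shares its set $U^+$ with a part assigned to the same seed before that round. Hence every point ends within $3\delta$ of its seed. The enlarged seeds form $\mathcal P_{k+1}$. They are connected, contain balls of radius $\varepsilon_k$, and have diameter at most $6\delta+4\varepsilon_k=\varepsilon_{k+1}$.

Eventually only one part remains. Inside each part of $\mathcal P_{k+1}$, join the parts of $\mathcal P_k$ by a spanning tree. Together these edges form the required tree. Take $\mathcal P(t)=\mathcal P_{k+1}$ for the least $k\ge0$ with $\varepsilon_k\ge r_\mu(t)$, and put $\Lambda=\lambda^2$. ∎

**Theorem 3.1.** Let $G=\lceil\sqrt{\log_2n}\,\rceil$. Every environment has a connected phase function such that
$$
\operatorname{diam}\Phi^{-1}(I)\le9\Lambda\,12^G\,r_\mu(|I|)\qquad\text{whenever }|I|\ge1/n .
$$
Consequently $\Pi_c(n)\le\exp(O(\sqrt{\log n}))$.

*Proof.* A *maze* is a division of $\Omega$ into finitely many closed topological discs with null boundaries, called rooms, together with a tree on the rooms of degree at most three. Each tree edge is represented by a *door*, an arc in the common boundary of its two rooms. Doors are kept disjoint by shortening them when necessary. Lemma 3.2 provides an initial maze.

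We use the Oxtoby–Ulam theorem [16]. It applies to two nonatomic measures of equal finite mass on a closed disc that are positive on nonempty open sets and zero on the boundary. It states that a homeomorphism fixing the boundary carries one to the other. Therefore any polygonal pattern of cuts in a room can be deformed, with the boundary fixed, so that the cuts are null and all pieces have equal workload.

*Folding.* Suppose a maze is partitioned into subtrees, called parts. Choose a root part and leave it unchanged. In any other part $P$, call the internal doors and the door to the parent part *active*. A room of $P$ with $k\in\{1,2,3\}$ active doors has $k$ *walls*, the boundary arcs between those doors. Its inactive doors lie in its walls.

Divide each active door into four arcs. Cut each room into $2k$ strips: an outer strip along each wall and an inner strip beside it. Both run from door to door, so that along an active door their order is outer, inner, inner, outer. If $k=1$, also cut both strips across, so that all pieces are discs and no piece has two inactive doors. Give the pieces of each room equal workloads.

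The rooms of $P$, glued along its internal doors, form a disc. The boundary of this disc, with the parent door removed, runs through every wall once. Hence the inner pieces form one chain and the outer pieces form a parallel chain. Put doors between consecutive pieces of each chain, and one door between the last pieces of the two chains. Shrink the parent door to its portion on the first inner piece.

The part $P$ is now a path of rooms, and all doors to child parts lie on outer pieces. After every non-root part has been treated, we have a new maze with three properties.

- Each new room has at least $1/6$ of the workload of the old room containing it. Adjacent new rooms lie in equal or adjacent old rooms.
- Every coarser partition into subtrees is still a partition into subtrees.
- A tree path meeting at least four parts contains rooms carrying half the workload of one part. Indeed, it crosses some part between the parent door and a child door, and so passes through all its inner pieces.

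*The phase function.* Put $t_j=2^{jG}/n$. Fold successively with respect to $\mathcal P(t_0),\mathcal P(t_1),\dots$, using the indices $j<G$ with $t_j\le1$. Then cut every room once more into pieces of equal workload, with only one strip along each wall. As before, cut the strip across if there is only one wall. The resulting final rooms form a cyclic chain.

Give the final rooms consecutive phase intervals whose lengths are their workloads. By the Oxtoby–Ulam theorem, each final room can be identified with a square so that its two doors are the vertical sides and $\mu$ is a multiple of area. Let $\Phi$ be the horizontal coordinate, rescaled to the room's interval. Every phase arc then corresponds to a connected portion of the corridor, so $\Phi$ is connected.

*The estimate.* Given $I$, choose $j$ with $t_j\le|I|\le2^Gt_j$, and put $\delta=\Lambda r_\mu(t_j)$. Consider a run of consecutive final rooms with diameter greater than $3\delta$. It visits a subtree of the maze obtained by folding $\mathcal P(t_j)$. Some path in this subtree meets four parts, so the subtree has workload at least $t_j/2$. The run contains at least a fraction $6^{-G}$ of each room of the subtree. Its workload is therefore at least $6^{-G}t_j/2$.

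Split the whole final rooms in $I$ greedily into runs with diameters in $(3\delta,4\delta]$ and a remainder of diameter at most $3\delta$. There are at most $2\cdot12^G$ such runs. Including the two partial rooms at the ends gives diameter at most $(8\cdot12^G+5)\delta$. Lemma 3.1 now gives the bound on $\Pi_c(n)$. ∎

We next drop connectivity. The task is then to order the vertices of a weighted tree. A depth-first tour may descend far into a branching subtree while collecting little weight. We correct this with shallow detours, arranged so that only $O(\log^*n)$ of them run along any edge.

Until the end of Proposition 3.1, $\mathcal T$ is a finite rooted tree whose vertices are distinct points of a metric space. The vertices have positive weights $w$ of total $1$, and $\mathcal T_x$ denotes the subtree rooted at $x$. Let $D(x,y)$ be the diameter of the vertex set of the tree path from $x$ to $y$. This is a metric, and it does not increase on passing to a subpath. All distances below refer to $D$. Put
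$$
g(r)=\min_x w(\{y:D(x,y)\le r\}),\qquad K=2\log^*n+64 .
$$
Assume that edges have length at most $1$ and that $g(1)\ge1/n$.

Decompose $\mathcal T$ into *spines* as follows. Take a path from the root to a farthest leaf, and repeat in every remaining subtree. A spine $\sigma$ has a top vertex $a_\sigma$ and a diameter $\ell(\sigma)$. The subtree $\mathcal T_\sigma=\mathcal T_{a_\sigma}$ lies within $\ell(\sigma)$ of $a_\sigma$.

A child spine $\tau$ of $\sigma$ is attached at a vertex of $\sigma$, its *base*. Let $u(\tau)$ be the distance from $a_\sigma$ to this base. Note that $\ell(\tau)\le\ell(\sigma)$. Call $\tau$ *long* if $\ell(\tau)>u(\tau)$.

A *detour* $e$ consists of a long spine $\tau$ (its *root*), the *reach* $h_e=u(\tau)/2$, and a subtree $A_e\subset\mathcal T_\tau$ that contains $a_\tau$ and lies within $h_e$ of it. The detour *uses* a spine $\sigma$ if $a_\sigma\in A_e$ and $\ell(\sigma)>h_e$. It uses its root. If it uses any other spine $\sigma$, then it also uses the parent of $\sigma$, and
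$$
u(\sigma)\le h_e<\ell(\sigma). \tag{2}
$$

**Lemma 3.3.** There is a family of detours with distinct roots such that:

(a) each spine is used by at most $K-1$ detours;

(b) $w(A_e)\ge\frac K2\,g\big(h_e/(6K)\big)$ for every detour $e$;

(c) every long spine $\tau$ with $u(\tau)\ge12K$ is a root, except for at most $2K$ children of each spine.

*Proof.* Put $L_0=4K^4$ and $L_{i+1}=2^{\sqrt{L_i}}$. The numbers $z_i=\sqrt{L_i}/4$ satisfy $z_{i+1}\ge2^{z_i}$. Hence $L_q>n$ for $q=\log^*n$.

*Construction.* Process the long spines $\tau$ with $u(\tau)\ge12K$, ancestors first. Each detour will have one or two fixed sets of *markers*. Skip $\tau$ if a detour using its parent $\sigma$ has a marker set $Y$ with
$$
|Y\cap\mathcal T_\tau|>\tfrac12|Y\cap\mathcal T_\sigma| .
$$
This is the halving rule of heavy-path decompositions [17].

Otherwise, create a detour with root $\tau$. Put $r=u(\tau)/(12K)\ge1$, so that its reach is $6Kr$, and measure depth by distance from $a_\tau$. For $0\le t<2K$, let $X_t$ consist of the vertices of $\mathcal T_\tau$ at which the depth first exceeds $3tr$ and which have a descendant of depth greater than $6Kr$. These sets are nonempty, and $|X_t|$ is nondecreasing.

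The *zone* of $x\in X_t$ is the part of $\mathcal T_x$ of depth at most $3(t+1)r$. It contains a vertex with depth in $(3tr+r,\,3tr+2r]$, and therefore contains the ball of radius $r$ about that vertex. The zones are thus disjoint sets of weight at least $g(r)$. In particular $|X_t|\le n$.

If $|X_K|<L_0$, let $A_e$ consist of all vertices of depth at most $3Kr$. Call all of $A_e$ the *stem*, and take $X_K$ as its marker set.

If $|X_K|\ge L_0$, the pigeonhole principle gives $t\in[K,2K-2]$ and $i<q$ with
$$
L_i\le|X_t|\le|X_{t+1}|<L_{i+1}.
$$
Say that $e$ has *class* $i$. We shall choose $K$ *gates* in $X_t$. The stem is the union of the paths from $a_\tau$ to the gates, and $A_e$ is the stem together with the zones of the gates. The two marker sets are the set of gates and $X_{t+1}$. In both cases, the initial set $A_e^0$ has weight at least $Kg(r)$.

When a detour of class $i$ is created, *prune* every earlier detour $f$ of class $i$ that uses $\tau$. This means deleting from $A_f$ all vertices outside its stem that lie in $\mathcal T_x$ for a new gate $x$. The set $A_f$ remains a subtree. Choose as gates the $K$ elements $x\in X_t$ with the smallest values of
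$$
\sum_f\frac{w(A_f^0\cap\mathcal T_x)}{w(A_f^0\cap\mathcal T_\tau)}, \tag{3}
$$
where the sum is over the detours to be pruned.

The skipping rule has the following consequence. Suppose that $f$ uses $p$ nested roots of later detours at the times these are created. If the subtree of the lowest one meets a marker set $Y$ of $f$, then
$$
2^p\le|Y|. \tag{4}
$$

*Proof of (a).* Fix a spine $\sigma$ at any stage, and consider the detours using it. By pruning, at most one detour of each class contains $a_\sigma$ outside its stem. Suppose that $p$ of them contain $a_\sigma$ in their stems. The earliest uses the roots of all the others. Moreover, $\mathcal T_\sigma$ contains one of its gates or, in the first case of the construction, an element of its set $X_K$. Thus $2^{p-1}\le L_0$ by (4). The total number is at most
$$
q+1+\log_2L_0=q+3+4\log_2K\le K-1 .
$$

*Proof of (b).* By (a), the values (3) sum to at most $K$ over $X_t$. They therefore sum to at most $K^2/L_i$ over the gates. So one pruning removes from $f$ a weight of at most $(K^2/L_i)\,w(A_f^0\cap\mathcal T_\tau)$.

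Since $f$ uses $\tau$, the subtree $\mathcal T_\tau$ extends beyond the reach of $f$ and meets its second marker set. By (4), a vertex belongs to $\mathcal T_\tau$ for at most $\log_2L_{i+1}=\sqrt{L_i}$ roots $\tau$ that prune $f$. The total fraction removed is at most $K^2/\sqrt{L_i}\le1/2$.

*Proof of (c).* Each marker set excludes at most one child of a given spine. By (a), fewer than $2K$ marker sets are relevant to that spine. ∎

**Lemma 3.4.** A finite sequence of items with nonnegative masses can be colored with $k$ colors so that the following holds for every $a>0$. If a run of consecutive items contains $12k$ disjoint groups of mass at least $a$ each, then every color has mass at least $3a$ in that run.

*Proof.* Asinowski et al. [18, Theorem 3.1] proved that points inserted one at a time on a line can be $k$-colored so that, at every time, any $3k-2$ consecutive points include all colors. Insert the items in order of decreasing mass. If the run has $Z(s)$ items of mass greater than $s$, each color has at least $Z(s)/(3k)-1$ of them. Each group contributes at least $a$ to $\int_0^aZ(s)\,ds$. Integration over $[0,a]$ gives at least $4a-a$ for each color. ∎

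**Proposition 3.1.** The vertices of $\mathcal T$ have a cyclic order with the following property for every $r\ge1$. If a run of consecutive vertices weighs at most $g(r)$ after its first and last members are removed, then its diameter is at most $3000Kr$.

*Proof.* We build a closed walk that lists each vertex once.

*Step 1: lanes.* Give each spine $\sigma$ one *lane* for each detour using it, with the reach of that detour, and one *main lane* of infinite reach. The *track* of a lane consists of the vertices of $\sigma$ within its reach of $a_\sigma$. There are at most $K$ lanes on $\sigma$. By (2), their reaches are distinct, and on its own root a detour has the smallest reach. We call that lane its *root lane*.

The *items* of $\sigma$ are its vertices and the lanes of its child spines, the latter placed at their bases. Working from the leaves upward, we give every item to a lane of $\sigma$ whose track contains it. The mass of a vertex is its weight. The mass of a lane is the total mass it receives.

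Two kinds of items are *tied*.

- A non-root lane of a detour goes to the lane of the same detour on $\sigma$.
- The main lane of a long child $\tau$ goes to the lane of smallest reach at least $\ell(\tau)$.

The other items are *free*. They are the vertices, the root lanes, and the main lanes of children that are not long. Order the free items along $\sigma$ and apply Lemma 3.4 with $4K$ colors.

Treat the lanes in order of increasing reach. Each lane picks the four unused colors with the largest mass on its track. It receives all unassigned free items on its track whose colors have been picked so far. The main lane also receives whatever remains.

Thus a lane receives every free item of its own four colors on its track. It also receives at least $1/K$ of the free mass left on its track by lanes of smaller reach.

*Step 2: masses.* By (2), a child that is not long has only its main lane. That lane carries the weight of its whole subtree. We claim that the root lane of a detour $e$ has mass at least $w(A_e)/K$.

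Call an item on a track of $e$ *available* in either of two cases: it is free and is not received by a lane of smaller reach, or it is a tied main lane received by a lane of $e$. The lanes of $e$ receive at least $1/K$ of the available mass, and all of this passes to the root lane. It suffices to show that every $v\in A_e$ is counted in an available item.

Let $\sigma_0,\dots,\sigma_p$ be the spines from the root of $e$ to the spine of $v$. Let $\nu_i$ be the lane on $\sigma_i$ in which $v$ is counted. Take the largest $i$ such that $e$ uses $\sigma_i$ and $\nu_i$ has reach at least $h_e$. The index $0$ qualifies.

The item through which $\nu_i$ receives $v$ lies on the track of $e$. If it is free, it is available. Otherwise it is the tied lane $\nu_{i+1}$. By the choice of $i$, either $\nu_{i+1}$ has reach less than $h_e$, or $\ell(\sigma_{i+1})\le h_e$. If $\nu_{i+1}$ were a detour lane, it would have reach less than $h_e$ in both cases, and so would $\nu_i$. Hence it is a main lane with $\ell(\sigma_{i+1})\le h_e$. The tying rule then forces $\nu_i$ to be the lane of $e$, and the claim follows.

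By Lemma 3.3(b), a root lane on $\tau$ therefore has mass at least
$$
\tfrac12\,g\big(u(\tau)/(12K)\big). \tag{5}
$$

*Step 3: the walk.* The walk of a lane makes four *passes* along its track: down, up, down and up. Each pass executes the items of one of the lane's four colors. The second pass also executes all other items the lane has received. To execute a vertex is to list it. To execute a child lane is to step to its top, perform its walk, and step back. The main lane of the top spine gives the required cyclic order.

The walk of a main lane on $\sigma$ stays within $\ell(\sigma)$ of its top. The walk of a lane of $e$ stays within $5h_e$ of its top, by induction on the reach. Indeed, the tracks of $e$ that it visits are within $2h_e$. The other lanes attached to them are main lanes with $\ell\le h_e$ or root lanes with reach at most $h_e/2$. Finally, $2h_e+1+5h_e/2\le5h_e$.

A track of $e$ has diameter greater than $h_e-1\ge5h_e/6$. We obtain two bounds.

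- Every lane's walk stays within six times the diameter of its track from its top.
- A free item placed at distance $u$ from the top stays within $5u/2+1$ of its place.

*Step 4: long stretches collect weight.* Put $s=162Kr$. A *long stretch* is a portion of one pass, including the items it executes, between two vertices at distance greater than $s$. We show that it lists a weight greater than $g(r)$ strictly between its ends.

Let $y$ be its upper end. On the part of the spine that it covers, consider the $50K$ groups
$$
J_j=\{v:\ 3jr<D(y,v)\le3(j+1)r\},\qquad4K\le j<54K .
$$
Discard the at most $2K$ groups containing the base of an exceptional child from Lemma 3.3(c).

If a remaining group contains the base of a long child, that child has $u>12Kr$. It is a root, and (5) supplies a free item of mass at least $g(r)/2$. Otherwise the free items of $J_j$ carry all the weight of $J_j$ and of the subtrees attached to it. This set contains the ball of radius $r$ about a vertex $v$ with $3jr+r<D(y,v)\le3jr+2r$, so it weighs at least $g(r)$.

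There are thus $48K$ groups of free mass at least $g(r)/2$. By Lemma 3.4, the pass collects at least $3g(r)/2$.

*Step 5: portions without long stretches are small.* Consider an initial portion of a lane's walk with no long stretch. If the track has diameter at most $s$, the portion stays within $6s$ of the top. Otherwise it ends during the first pass, before that pass gets farther than $s$ from the top. It has then executed only free items, so it stays within $s+5s/2+1\le6s$. The fourth pass gives the same bound for final portions.

For an arbitrary portion with no long stretch, take the lowest lane whose walk contains it. The portion consists of at most four consecutive pieces of this lane's passes, each of diameter at most $s$, with initial, final or complete child walks attached. Its diameter is at most $4s+2(6s+1)<3000Kr$. A portion that wraps around the end of the whole walk has diameter at most $12s$.

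By Step 4, the portion listing a run as in the statement has no long stretch. ∎

**Theorem 3.2.** There is an absolute constant $C$ such that every environment has a phase function with
$$
\operatorname{diam}\Phi^{-1}(I)\le C\,(\log^*n)\,r_\mu(|I|)\qquad\text{whenever }|I|\ge1/n .
$$
Consequently $\Pi(n)=O(\log^*n)$.

*Proof.* Use the tree of Lemma 3.2. Represent each triangle by an interior point and weight it by its workload. The parts of $\mathcal P(t)$ are subtrees, so $g(\Lambda r_\mu(t))\ge t$. With $\Lambda r_\mu(1/n)$ as the unit of length, Proposition 3.1 applies.

Give the triangles consecutive phase intervals in the resulting order, with lengths equal to their workloads. Map each triangle to its interval by the distribution function of the first coordinate. An arc of length $t$ meets a run of triangles whose inner members weigh at most $t$. Its preimage therefore has diameter at most $3000K\Lambda r_\mu(t)+2r_\mu(1/n)$. Apply Lemma 3.1. ∎

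**Corollary 3.1.** Let $\Phi$ be given by Theorem 3.1 or 3.2, and let $F$ be the factor multiplying $r_\mu(|I|)$ there. Suppose that the true workload is a probability measure $\tilde\mu$ with $\mu/\beta\le\tilde\mu\le\beta\mu$, and let $\tilde R_N^*$ be its optimal radius. For $2\le N\le n$ and distinct initial bars, the law (1) with $m_i=\tilde\mu(E_i)$ preserves the order of the bars, and
$$
|m_i(t)-1/N|\le\exp\!\big(-4\kappa\beta^{-1}\sin^2(\pi/N)\,t\big).
$$
Once all $m_i\le2/N$, every subregion has diameter at most $18\beta^2F\tilde R_N^*$.

*Proof.* The convergence argument is that of [4]. The cumulative true workload is a $\beta$-bi-Lipschitz function of the phase. Hence, at almost every time,
$$
\dot m_i=\kappa\omega_{i+1}(m_{i+1}-m_i)+\kappa\omega_i(m_{i-1}-m_i)
$$
with $\omega_i\in[1/\beta,\beta]$. The smallest workload is nondecreasing, so bars do not meet. For $V=\sum_i(m_i-1/N)^2$, one has $V(0)\le1$ and
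$$
\dot V=-2\kappa\sum_i\omega_i(m_i-m_{i-1})^2\le-8\kappa\beta^{-1}\sin^2(\pi/N)\,V .
$$

If $m_i\le2/N$, the corresponding arc has length at most $\min\{1,2\beta/N\}$. By Lemma 3.1, its subregion has diameter at most $9\beta^2F\,r_\mu(1/(\beta N))$. Finally, $r_\mu(1/(\beta N))\le r_{\tilde\mu}(1/N)\le2\tilde R_N^*$. ∎

**Remark 3.1.** These are bounds on diameters. They hold wherever each agent stands in its subregion, and they need neither centroid tracking nor a circular search.

## 4 Case Studies

First consider the annulus $1\le|x|\le2$ with uniform density. Every sector has radius at least $1/2$, whereas Lemma 3.1 gives $R_N^*\asymp N^{-1/2}$. The polar angle therefore loses a factor of order $\sqrt N$. The rest of this section gives environments in which *every* phase function incurs the losses of Section 3.

**From trees to polygons.** Take a plane tree with unit edges and vertex weights $w(v)\ge1$ of total $W$. Draw it with straight edges, thicken it to a thin simple polygon, and cut across the middle of each edge. This gives a piece $Q_v$ for each vertex. When the corridors are thin enough, tiny bumps make the areas proportional to the weights while keeping
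$$
|d(x,y)-\operatorname{dist}(u,v)|\le2\qquad(x\in Q_u,\ y\in Q_v).
$$
Use the uniform density, and measure workloads in units of weight. A subregion *meets* $v$ if it contains a portion of $Q_v$ of positive area.

The weights are sums over levels $k$, each with a scale $r_k\ge1$ and a mass $M_k$. At level $0$, every vertex receives weight $1$, and $r_0=M_0=1$. At level $k\ge1$, the construction specifies some *deposits*. Afterwards, as long as a vertex has less than $M_k$ of level-$k$ weight within distance $2r_k$, we place a *supplement* $M_k$ on it. Supplements of level $k$ are more than $2r_k$ apart.

Lemma 3.1 now gives $R_N^*\le24r_k$ whenever $N\ge W/M_k$. Fix an integer $A\ge1$, and put
$$
\Delta=50A,\qquad T=40\Delta .
$$
Suppose that $R_N(\Phi)<AR_N^*$ for all $N\le n$. For $W/M_k\le N\le n$, some equitable position of $N$ bars then has subregions, called *cells*, satisfying
$$
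\operatorname{diam}(\text{cell})\le\Delta r_k . \tag{6}
$$
This bound holds both in $\Omega$ and for the set of tree vertices that the cell meets. For $N_k=\lceil W/M_k\rceil$, each cell weighs at least $M_k/2$.

**Theorem 4.1.** For every integer $A\ge1$, there are a simple polygon with uniform density and an integer $n$ with $\log n=O(\log^2(2A))$ such that every connected phase function has $R_N(\Phi)\ge AR_N^*$ for some $N\le n$. Together with Theorem 3.1, this gives
$$
\Pi_c(n)=\exp\big(\Theta(\sqrt{\log n})\big)\qquad(n\to\infty).
$$

*Proof.* The polygon is an iterated comb. The number of times a sweep must cross a corridor doubles at each level.

*The tree.* Let $C_0$ be a path with $T$ edges. The comb $C_k$ has a main path with $T^{k+1}$ edges. At each interior multiple of $T^k$ along it, attach a tooth on the left by an edge. A tooth is a copy of $C_{k-1}$, attached at the first vertex of its main path and continued from the last vertex by a *tail* of $T$ edges. Put a deposit $M_k=T^{4k}$ at the end of each of these tails, and set $r_k=2T^k$.

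The whole tree is $C_G$ with an additional tail at each end, where now $G=\lceil\log_2T\rceil+2$. Set $n=2W$.

By induction, $C_k$ lies within $2T^{k+1}$ of its first vertex and has at most $(2k+2)T^{k+1}\le T^{k+2}$ vertices. Thus $\log n=O(G\log T)$, as required. Every vertex of $C_k$ is within $2r_k$ of a level-$k$ deposit. Consequently, the only weights of level at least $k$ in a copy of $C_k$ are its own level-$k$ deposits.

For $1\le j<k$, such a copy contains at most $T^{k-j+1}$ deposits of level $j$. It contains at most $T^{k+2}/r_j$ supplements of that level, since their $r_j$-neighborhoods are disjoint. Its total weight from levels below $k$ is therefore at most
$$
\sum_{j<k}T^{k+2-j}T^{4j}\le2T^{4k-1}<M_k/2 . \tag{7}
$$

*A simple closed curve.* Suppose a connected $\Phi$ has ratio less than $A$. For an arc $I$, let $U(I)$ be the largest open set contained in $\Phi^{-1}(I)$ up to a null set. It is connected and increases with $I$. Arcs with disjoint interiors give disjoint sets.

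Let $I_1,\dots,I_n$ be the arcs given by (6) for $N=n$ and $k=0$. Their *fine cells* have weight $1/2$. Choose $x_i\in U(I_i)$, and join $x_i$ to $x_{i+1}$ by a simple polygonal arc in $U(I_i\cup I_{i+1})$. This set has diameter at most $2\Delta$. Only cyclically consecutive joining arcs can intersect.

Trim each even-numbered arc so that it meets its two neighbors only at its ends. Then trim the odd-numbered arcs to the portions between those ends. The result is a simple closed curve $\gamma=\gamma_1\cdots\gamma_n$, and $\gamma_i$ together with fine cell $i$ has diameter at most $2\Delta$. We may take $\gamma$ transverse to all cuts between pieces.

*Doubling.* A copy of $C_k$ occupies a topological disc $H$. Its boundary consists of an entrance cut, an exit cut, a right wall, and a left wall that runs around all the teeth. A *strand* is a subarc of $\gamma$ crossing $H$ between the entrance and the exit. The copy of $C_G$ has a strand, because $\gamma$ enters both outer tails.

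Suppose $H$ has $p\ge1$ strands and $k\ge1$. Take a point $x\in\gamma_i$ on the rightmost strand, in the piece at the middle of the main path. Let $E$ be a cell for $N_k$ that overlaps fine cell $i$. The arcs $\gamma_j$ whose fine cells overlap $E$ form a subarc through $x$. Both this subarc and $E$ lie within
$$
\Delta r_k+4\Delta\le T^{k+1}/4
$$
of $x$. Hence $E\subset H$, and the subarc belongs to the rightmost strand.

By (7), $E$ meets a level-$k$ deposit. The rightmost strand therefore enters the tail holding that deposit. Within this tail it can be joined to the left wall. Every other strand separates it from the left wall, so every strand enters the same tail. Each must cross the corresponding copy of $C_{k-1}$ twice. That copy has at least $2p$ strands.

It follows that some copy of $C_0$ has at least $2^G\ge4T$ strands. Each strand contains an arc $\gamma_i$ that meets the middle piece, and the corresponding fine cell lies in this copy. Different strands give different cells. The copy weighs $T+1$, so it has at most $2T+2$ strands. This is a contradiction.

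The asymptotic statement follows because $\Pi_c$ is nondecreasing. ∎

**Theorem 4.2.** For every integer $A\ge1$, there are a simple polygon with uniform density and an integer $n$ with $\log^*n=O(A)$ such that every phase function has $R_N(\Phi)\ge AR_N^*$ for some $N\le n$. Together with Theorem 3.2, this gives
$$
\Pi(n)=\Theta(\log^*n).
$$

*Proof.* Here the deposits are spread so thinly that one cell must explore an entire block of the next level down. That block must then be crossed again to reach what lies beyond it.

*The tree.* We define rooted blocks $B_k$. The leaves of $B_k$ are called *exits* and all have the same depth $\ell_k$. The block $B_0$ consists of two paths of $T$ edges with a common top.

Suppose $B_{k-1}$ has $b$ exits. Put
$$
a=(bT)^3,\qquad n_t=a^t\quad(1\le t\le T),\qquad r_k=2n_T\ell_{k-1}.
$$
A *gadget of type $t$* is a path of $r_k-n_t\ell_{k-1}$ edges followed by $n_t$ layers of copies of $B_{k-1}$. The first layer is one copy. Each later layer has a copy at every exit of the preceding layer. The gadget has depth $r_k$ and $b^{n_t}$ exits.

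Form $B_k$ from one gadget of type $1$ by attaching a gadget of type $t+1$ at every exit of each gadget of type $t$, for $t<T$. Thus $\ell_k=Tr_k$. Set $M_k=16|B_k|M_{k-1}$, where $|B_k|$ counts vertices. Put a deposit $M_k/b^{n_t}$ at each exit of each type-$t$ gadget.

The whole tree is $B_T$, and $n=N_0+1$. Each $|B_k|$ is at most triply exponential in $|B_{k-1}|$, and $W\le(16|B_T|)^{T+1}$. Hence $\log^*n=O(T)=O(A)$.

Each gadget has diameter at most $2r_k$ and carries deposits of total $M_k$. A copy of $B_k$ therefore has no supplements of level $k$ or higher. Deposits of higher levels occur only at its top and exits. Its weight from lower levels is at most $2|B_k|M_{k-1}=M_k/8$.

*A walk.* Suppose $\Phi$ has ratio less than $A$. Apply (6) with $k=0$ to $N_0$ and $N_0+1$. Since these numbers are coprime, the two sets of bars share at most one position. Number the $N_0$ *fine cells* starting there, or starting anywhere if there is no shared position. Any two successively numbered fine cells overlap a common cell of the other partition.

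Let $S_i$ be the subtree spanned by the vertices that fine cell $i$ meets. Then $\operatorname{diam}S_i\le\Delta$ and $\operatorname{dist}(S_i,S_{i+1})\le\Delta$. Let $\Gamma_i$ tour $S_i$ and, unless it is last, move to $S_{i+1}$ by a shortest path. Each $\Gamma_i$ has diameter at most $2\Delta$. Their concatenation $\Gamma$ visits every vertex.

An *excursion* from a vertex is a maximal portion of $\Gamma$ spent among its strict descendants. Say that a block has *multiplicity* $p$ if each of its exits is reached by at least $p$ excursions from its top. The block $B_T$ has multiplicity $1$.

*Increasing the multiplicity.* Let a copy $H$ of $B_k$ have multiplicity $p$, where $k\ge1$. Choose a vertex $z$ halfway down $H$ and a cell $E$ for $N_k$ that meets $z$. The fine cells overlapping $E$ form at most two runs of consecutive indices. One run covers a weight of at least $M_k/4$. Let $\Gamma'$ be the corresponding portion of $\Gamma$.

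This portion stays within $\Delta r_k+2\Delta<Tr_k/2$ of $z$. It thus avoids the top and the exits of $H$. It visits level-$k$ deposits of total weight at least $M_k/8$. For some $t$, it therefore visits at least
$$
b^{n_t}/(8T) \tag{8}
$$
exits of type-$t$ gadgets.

Call a vertex *marked* if $\Gamma'$ visits it or one of its descendants. Call a copy of $B_{k-1}$ *full* if all its exits are marked and neither endpoint of $\Gamma'$ is a strict descendant of its top. We claim that $H$ contains a full copy.

Suppose not. Let $x_i$ count the marked vertices at the bottom of layer $i$, over all type-$t$ gadgets in $H$. Let $x_0$ count those at the top of their first layers. Then
$$
x_0\le b^{n_1+\dots+n_{t-1}}\le b^{2n_t/a}.
$$
At most two copies in a layer have an endpoint of $\Gamma'$ below their top. Hence $x_{i+1}\le(b-1)x_i+2$. Put $y=n_t/b\ge b^2T^3$. Both $x_0$ and $2n_t$ are at most $e^{y/2}$, so
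$$
x_{n_t}\le(b-1)^{n_t}(x_0+2n_t)\le2e^{-y/2}\,b^{n_t}<\frac{b^{n_t}}{8T}.
$$
This contradicts (8).

Let $H'$ be a full copy, and let $x'$ be any of its exits. Choose an exit $x$ of $H$ below $x'$. The $p$ excursions from the top of $H$ that reach $x$ contain $p$ distinct excursions from the top of $H'$ that reach $x$, and hence $x'$. Since $H'$ is full, $\Gamma'$ also contains an entire excursion from the top of $H'$ that reaches $x'$. This excursion does not reach $x$, so it is a new one. Thus $H'$ has multiplicity $p+1$.

*Conclusion.* Some copy of $B_0$ has multiplicity $T+1$. Consider the midpoint of one of its two paths. It is visited by $T+1$ different excursions from the top. An individual $\Gamma_i$ that visits this midpoint cannot reach the top, so these visits belong to different $\Gamma_i$.

The corresponding fine cells meet only vertices within $2\Delta$ of the midpoint, and those vertices have total weight $4\Delta+1$. Each fine cell weighs at least $1/2$. Hence $T+1\le8\Delta+2$, a contradiction.

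The asymptotic statement follows because $\Pi$ is nondecreasing. ∎

## 5 Conclusions

With a suitable phase function, a ring of sliding bars approximates the optimal equitable service radius in every planar environment considered here, for all team sizes up to $n$. The worst-case factor is $\exp(\Theta(\sqrt{\log n}))$ when subregions must stay connected, and $\Theta(\log^*n)$ otherwise. The losses are thus small, but neither can be removed by a better phase function or a finer circular search.

The constant in the exponent for connected subregions remains open. So does the case of general three-dimensional regions, where the planar covering theorem behind Lemma 3.2 is unavailable. The results concern the worst-case service distance, and no ratio is claimed for the integral cost of [4].
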